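\documentclass[aps,prl,amsmath,amssymb,onecolumn,notitlepage,11pt]{revtex4-2}

\newcommand{\bH}{\mathbf{H}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\Heff}{\mathcal{H}_{\mathrm{eff}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tD}{\widetilde{D}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Eigenfunction non-orthogonality factors in single-channel chaotic
scattering from a linear change of variables}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Fyodorov and Osman found the limiting joint density of the width and the
non-orthogonality factor $O_{nn}$ of a resonance in the spectral bulk of a large
GUE or GOE Hamiltonian coupled to one open channel. We give an elementary proof
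of both of their formulas, including the constants, at every bulk energy and
every fixed coupling strength. A linear substitution in the coupling vector makes
$O_{nn}$ an explicit function of two entries of a partially tridiagonalized
matrix. This gives the density exactly for every matrix size $N\ge5$, in terms of
a fourth (GUE) or second (GOE) moment of a characteristic polynomial. The limit
then follows from the sine-kernel asymptotics of Hermite polynomials. No ratios
of characteristic polynomials occur, and no transform has to be inverted.
\end{abstract}

\maketitle

When a wave enters a weakly absorbing cavity through a single channel, the
reflected power can drop almost to zero at isolated frequencies, as it does in a
coherent perfect absorber \cite{Chong}. Fyodorov and Osman \cite{FO} related the
shape of such a dip to the eigenvectors of the effective Hamiltonian
\[
\Heff=\bH_N-i\,\bw\bw^{\dagger},
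\]
where the self-adjoint $N\times N$ matrix $\bH_N$ models the closed cavity and
the vector $\bw$ couples it to the channel. Let $\br_n$ and $\bl_n$ be right and
left eigenvectors for the eigenvalue, or resonance, $z_n$. The curvature of the
corresponding dip is inversely proportional to the non-orthogonality factor
$O_{nn}=|\br_n|^2|\bl_n|^2/|\bl_n^{\dagger}\br_n|^2\ge1$.

The study of these factors in random matrix theory goes back to Chalker and
Mehlig \cite{CM}. For chaotic cavities their distribution at weak coupling was
considered in \cite{SFPB}, and their mean at any coupling, for broken
time-reversal invariance, in \cite{SFPB,FM}. The full single-channel distribution
was obtained in \cite{FO} for both symmetry classes; see also the review
\cite{FS}. That derivation, the only one known to us, starts from the joint
density of all $N$ resonances and computes the negative moments of $O_{nn}$. It
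relies on the asymptotics of an averaged ratio of six characteristic polynomials
\cite{BS} in the unitary case, and of a ratio with half-integer powers \cite{FN}
in the orthogonal case. The density is recovered by inverting a Fourier--Laplace
transform and then the moments.

The purpose of this paper is to compute the density directly, without any of
these steps. As in \cite{FO} we work with the $K$-matrix
$\bw^\dagger(z-\bH_N)^{-1}\bw$. We count resonances by the Kac--Rice formula,
which has been applied to non-Hermitian eigenvectors in \cite{F25,AFS} and to
resonances of a disordered chain in \cite{F26}. The step that we have not found
in earlier work is the substitution (\ref{sub}) below, which removes every
inverse matrix from the problem. It is similar in spirit to the partial Schur
decomposition \cite{EKS,F18}, where fixing an eigenvector also costs a positive
power of a determinant. We follow it by two steps of the Householder reduction
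\cite{Trotter,DE}, which was applied to $\Heff$ in \cite{Kozhan}. The only
asymptotic fact that we quote, apart from Stirling's formula, is the semicircle
law for the mean GUE density.

To state the result, let $\beta=2$ (GUE, complex $\bw$) or $\beta=1$ (GOE, real
$\bw$). For any size $n$, let $\bH_n$ be the complex Hermitian or real symmetric
$n\times n$ matrix with density proportional to
$\exp(-\frac{\beta N}{4}\operatorname{Tr}\bH_n^2)$. Angular brackets denote
averages and a star denotes complex conjugation. We study
\begin{equation}\label{def}
\cP(t;z)=\Big\langle\frac1N\sum_{n=1}^N\delta(O_{nn}-1-t)\,
\delta^{(2)}(z-z_n)\Big\rangle,\qquad z=X-iY,\quad Y>0,\quad t>0 .
\end{equation}
For $|X|<2$ and $\gamma>0$ put
\[
\rho=\frac{\sqrt{4-X^2}}{2\pi},\qquad \nu=\pi\rho,\qquad
g=\frac{1}{2\nu}\Big(\gamma+\frac1\gamma\Big)\ge1 .
\]

\medskip
\noindent\textbf{Theorem} (formulas of \cite{FO}). \emph{Let $\beta\in\{1,2\}$,
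$|X|<2$, and let $\bw$ be deterministic with $|\bw|^2=\gamma$. For $N\ge5$ the
density (\ref{def}) is a continuous function, and
\begin{equation}\label{limit}
\lim_{N\to\infty}\frac{1}{\pi\rho N}\,
\cP\Big(t;X-\frac{iy}{\pi\rho N}\Big)=\rho\,\cP^{(\beta)}_y(t)
\end{equation}
locally uniformly in $y,t,\gamma>0$, where
\begin{align}
\cP^{(2)}_y(t)&=\frac{16}{t^3}\,e^{-2gy}\,\mathbb{L}_2\,e^{-2gy(1+2/t)}
I_0\Big(\frac{4y}{t}\sqrt{(g^2-1)(1+t)}\Big),\label{P2}\\
\cP^{(1)}_y(t)&=\frac{e^{-gy}}{2\sqrt{t^5(1+t)}}\,\mathbb{L}_1\,e^{-gy(1+2/t)}
I_0\Big(\frac{2y}{t}\sqrt{(g^2-1)(1+t)}\Big).\label{P1}
\end{align}
Here $I_0$ is the modified Bessel function, and the operators act on the whole
function of $y$ to their right by
\begin{align*}
\mathbb{L}_2f&=\Big\{1+\frac{\sinh^22y}{4y^2}
+\frac1{2y}\Big(1-\frac{\sinh4y}{4y}\Big)\frac{d}{dy}
+\frac14\Big(\frac{\sinh^22y}{4y^2}-1\Big)\frac{d^2}{dy^2}\Big\}(y^2f),\\
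\mathbb{L}_1f&=\Big\{2\sinh2y-\Big(\cosh2y-\frac{\sinh2y}{2y}\Big)
\Big(\frac3y+2\frac{d}{dy}\Big)\Big\}f .
\end{align*}
The same limit holds if $\bw$ is independent of $\bH_N$ and has independent
centred Gaussian components (circular complex for $\beta=2$, real for $\beta=1$)
with $\langle|w_j|^2\rangle=\gamma/N$.}
\medskip

We make two comments. The first concerns the factor $\rho$ on the right of
(\ref{limit}). It is the density of the resonance position $X$, and it is left
implicit in \cite{FO}, where $\cP_y^{(\beta)}$ is read as a conditional density.
The second is that the proof produces (\ref{P2}) and (\ref{P1}) as one formula.
Define
\begin{gather*}
[F]_2=\frac12\int_{-1}^1\!\int_{-1}^1F\,(\lambda_1-\lambda_2)^2
e^{2y(\lambda_1+\lambda_2)}\,d\lambda_1d\lambda_2,\qquad
[F]_1=\int_{-1}^1F\,(1-\lambda_1^2)\,e^{2y\lambda_1}\,d\lambda_1,\\
\Pi_\beta(x)=\Big[\prod_{j=1}^{\beta}(x+\lambda_j)\Big]_\beta,\qquad
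x_\theta=g\Big(1+\frac2t\Big)+\frac2t\sqrt{(g^2-1)(1+t)}\,\cos\theta,\qquad
c=\sqrt{1+\frac1t}\,.
\end{gather*}
We shall prove (\ref{limit}) with
\begin{equation}\label{unified}
\cP_y^{(\beta)}(t)=\frac{\beta^2\,(4cy^2)^\beta}{4t^2(1+t)}
\int_0^{2\pi}\frac{d\theta}{2\pi}\,e^{-\beta y(g+x_\theta)}\,\Pi_\beta(x_\theta).
\end{equation}
Carrying out the derivatives in (\ref{P2}) and (\ref{P1}) shows that they agree
with (\ref{unified}); see part E of the Supplementary Materials (SM). As
$t\to\infty$ we have $x_\theta\to g$, and $\Pi_\beta(g)>0$, so the tail
$\cP_y^{(\beta)}(t)\sim\mathrm{const}\cdot t^{-3}$ can be read off at once.

\medskip
\emph{Counting resonances.} Fix $z=X-iY$ with $Y>0$, not necessarily an
eigenvalue, and set
\[
\br=(z-\bH_N)^{-1}\bw,\quad \bl=(z^*-\bH_N)^{-1}\bw,\quad
G(z)=\bw^\dagger\br=u+iv,\quad
T(z)=\frac{|\br|^2|\bl|^2}{|\bl^\dagger\br|^2}-1 .
\]
Since $\det(z-\Heff)=(1+iG)\det(z-\bH_N)$, the point $z$ is a resonance exactly
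when $G(z)=i$. In that case $\br$ and $\bl$ are its eigenvectors, so
$T(z)=O_{nn}-1$. For every $z$ we have $|\br|^2=|\bl|^2=v/Y$ and
$\bl^\dagger\br=-G'(z)$, whence
\begin{equation}\label{Gprime}
|G'(z)|^2=\frac{v^2}{Y^2(1+T)} .
\end{equation}
This is the Jacobian of $z\mapsto G(z)$. If $W_{z,\gamma}(u,v,t)$ denotes the
joint density of $(u,v,T)$, the Kac--Rice formula therefore reads
\begin{equation}\label{KR}
\cP(t;z)=\frac{W_{z,\gamma}(0,1,t)}{NY^2(1+t)} .
\end{equation}
Its short proof (SM, part A) uses only the continuity of $W$, which will be
evident from the calculation below.

\medskip
\emph{The substitution.} At fixed $\bH_N$ and $z$, write
\begin{equation}\label{sub}
\bw=\bQ\bpsi,\qquad \bQ=(z-\bH_N)(z^*-\bH_N).
\end{equation}
Then $\br=(z^*-\bH_N)\bpsi$ and $\bl=(z-\bH_N)\bpsi$ are linear in $\bH_N$. The
matrix $\bQ$ is positive definite, and it is real for $\beta=1$, so the real
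Jacobian of (\ref{sub}) is $|\det(z-\bH_N)|^{2\beta}$.

Let $\Psi(\bH_N,\bw)\ge0$ be invariant under simultaneous unitary (for $\beta=1$,
orthogonal) rotations of its two arguments, as is any function of
$(|\bw|^2,u,v,T)$. Put $M=\beta N/2$ and $\bfe=(1,0,\dots,0)^T$. We evaluate
$\langle\int\Psi\,d\bw\rangle$ in polar coordinates twice, once for $\bw$ and
once for $\bpsi$, with $\gamma=|\bw|^2$ and $\sigma=|\bpsi|^2$. By invariance of
the ensemble the direction can be taken to be $\bfe$ both times, and the area of
the sphere cancels:
\begin{equation}\label{key}
\int_0^\infty\big\langle\Psi(\bH_N,\sqrt\gamma\,\bfe)\big\rangle\,
\gamma^{M-1}d\gamma
=\int_0^\infty\big\langle|\det(z-\bH_N)|^{2\beta}\,
\Psi(\bH_N,\sqrt\sigma\,\bQ\bfe)\big\rangle\,\sigma^{M-1}d\sigma .
\end{equation}
Thus $\gamma^{M-1}W$ is the density of $(\gamma,u,v,T)$ under the measure on the
right, where now $\gamma=\sigma|\bQ\bfe|^2$.

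Two Householder steps, which fix $\bfe$, bring $\bH_N$ to the form
\[
\bH_N-X=\begin{pmatrix}a_1&b_1&0\\ b_1&a_2&b_2\bfe^T\\
0&b_2\bfe&\bH_{N-2}-X\end{pmatrix}.
\]
Here $a_1,a_2,b_1,b_2,\bH_{N-2}$ are independent, and $b_j$ is the length of a
Gaussian vector with $\beta(N-j)$ real components \cite{Trotter,DE}. Explicitly,
$(a_1,a_2,b_1^2,b_2^2)$ has the density
\begin{equation}\label{law}
Z_N\,(b_1^2)^{M-\beta/2-1}(b_2^2)^{M-\beta-1}e^{-MV},\qquad
V=\tfrac12(X+a_1)^2+\tfrac12(X+a_2)^2+b_1^2+b_2^2,
\end{equation}
where, by Stirling's formula,
\[
Z_N=\frac{M^{2M+1-3\beta/2}}{2\pi\,\Gamma(M-\beta/2)\,\Gamma(M-\beta)}
\sim\Big(\frac{M}{2\pi}\Big)^2e^{2M}.
\]
With $p=a_1^2+b_1^2+Y^2$ we have in this basis
\[
\br=\bl^{\,*}=\sqrt\sigma\,(iY-a_1,\,-b_1,\,0,\dots)^T,\qquad
\bw=\sqrt\sigma\,\big(p,\;b_1(a_1+a_2),\;b_1b_2,\;0,\dots\big)^T .
\]
Hence $1+T=p^2/(p^2-4Y^2b_1^2)$ depends on $a_1$ and $b_1$ alone, while
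\begin{equation}\label{tri}
v=\sigma pY,\qquad u=-\sigma\big(pa_1+b_1^2(a_1+a_2)\big),\qquad
\gamma=\sigma\big(p^2+b_1^2(a_1+a_2)^2+b_1^2b_2^2\big).
\end{equation}

\medskip
\emph{The density at finite $N$.} The level curves of $T$ are hyperbolic circles
about $iY$ in the half-plane of $a_1+ib_1$. We therefore use geodesic polar
coordinates, in which $c=\sqrt{1+1/t}$ is the hyperbolic cosine of the radius:
\[
a_1=\frac{Ys}{c_+},\quad b_1=\frac{Y}{c_+},\qquad\text{where}\quad
c_\pm=c\pm\frac{\cos\theta}{\sqrt t},\quad s=\frac{\sin\theta}{\sqrt t}.
\]
The area element is $da_1db_1/b_1^2=dc\,d\theta$. From $c_+c_-=1+s^2$ we get
$p=2cYb_1$, and so $T=t$.

At fixed $(t,\theta)$ the map $(\sigma,a_2,b_2^2)\mapsto(v,u,\gamma)$ in
(\ref{tri}) is triangular and injective, with Jacobian $v\sigma b_1^4$. Its
inverse is given by continuous functions of $(z,\gamma,u,v,t,\theta)$ for $v>0$,
and the only further constraint is $b_2^2>0$. For $N\ge5$ the weight (\ref{law})
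vanishes at $b_2^2=0$. Integration over $\theta$ thus gives a density $W$ that is
jointly continuous in $(z,\gamma,u,v,t)$ for $Y,\gamma,v,t>0$.

At $(u,v)=(0,1)$ the three equations (\ref{tri}) give, in turn,
\begin{equation}\label{solve}
\sigma b_1=\frac1{2cY^2},\qquad a_1+a_2=-2cYs,\qquad
\gamma_*:=\sigma b_1^2b_2^2=\gamma-2cYc_- ,
\end{equation}
so that $b_2^2=2cYc_+\gamma_*$. The powers in (\ref{key}) and (\ref{law}), and
the volume element, become
\[
\sigma^{M-1}(b_1^2)^{M-\beta/2-1}(b_2^2)^{M-\beta-1}
=\frac{\gamma_*^{M-\beta-1}}{(2cY^2)^{\beta}},\qquad
\frac{da_1\,d(b_1^2)}{\sigma b_1^4}=4cY^2dc\,d\theta
=\frac{2Y^2}{t^2}\,dt\,d\theta .
\]
Let $D_n(z)=\det(z-\bH_n)$, and let $\tD_n(z)$ be the same determinant without
the first row and column. Expansion along the first two rows gives
\begin{align*}
\det(z-\bH_N)&=\big((a_1+iY)(a_2+iY)-b_1^2\big)D_{N-2}+(a_1+iY)\,b_2^2\,\tD_{N-2}\\
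&=-2cY^2\big(\alpha D_{N-2}-\kappa\tD_{N-2}\big),\qquad
\alpha=c_-+is,\quad\kappa=\gamma_*(s+ic_+),
\end{align*}
because the coefficient of $D_{N-2}$ equals $-p-2cYs(a_1+iY)$ by (\ref{solve}).
Inserting these factors in (\ref{KR}), we obtain for every $N\ge5$
\begin{equation}\label{exact}
\cP(t;z)=\frac{2Z_N}{N}\,\frac{(2cY^2)^\beta}{t^2(1+t)}
\int_{\gamma_*>0}d\theta\;\frac{\gamma_*^{M-\beta-1}}{\gamma^{M-1}}\,e^{-MV}
\Big\langle\big|\alpha D_{N-2}(z)-\kappa\tD_{N-2}(z)\big|^{2\beta}\Big\rangle .
\end{equation}
The integral runs over those $\theta\in[0,2\pi]$ for which $\gamma_*>0$.

\medskip
\emph{The limit.} Now let $|X|<2$ and $Y=y/(\nu N)$. The remaining average is a
polynomial in $\alpha,\kappa$ and their conjugates. With
$\mu_j=X/2+i\nu\lambda_j$ and $C_N=N^{2\beta}\nu^{\beta+2}e^{M(X^2-2)}$, it
satisfies
\begin{equation}\label{moment}
\frac{1}{C_N}\Big\langle\big|\alpha D_{N-2}(z)-\kappa\tD_{N-2}(z)\big|^{2\beta}
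\Big\rangle\;\longrightarrow\;
\Big[\prod_{j=1}^\beta\big(|\alpha|^2+|\kappa|^2-2\re(\alpha^*\kappa\mu_j)\big)
\Big]_\beta
\end{equation}
coefficient by coefficient, locally uniformly in $y>0$. For $\beta=2$ averages of
this kind were evaluated in \cite{FK}. In parts B--D of the SM we prove
(\ref{moment}) for both classes by differentiating the Hermite kernel.

The rest of the integrand is elementary. Define $x$ by
\[
\nu(g+x)=c\,\big(\gamma c_++c_-/\gamma-Xs\big).
\]
Since $(\gamma-1/\gamma)^2+X^2=4\nu^2(g^2-1)$, we have $x=x_{\theta+\theta_0}$
for some $\theta_0$ that depends only on $\gamma$ and $X$. The quantities
$a_1,a_2,b_1$ and $\gamma-\gamma_*$ are $O(1/N)$, and $2MY=\beta y/\nu$. Hence
(\ref{solve}) gives $MV=MX^2+2cMY(\gamma c_+-Xs)+o(1)$ and
\[
\frac{\gamma_*^{M-\beta-1}}{\gamma^{M-1}}\,e^{-MV}\sim
\gamma^{-\beta}e^{-MX^2}e^{-\beta y(g+x)} .
\]
Moreover $|\alpha|^2=2cc_--1$, $|\kappa|^2\to\gamma^2(2cc_+-1)$ and
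$\alpha^*\kappa\to\gamma(2cs+i)$, so the same $x$ appears in (\ref{moment}):
\[
|\alpha|^2+|\kappa|^2-2\re(\alpha^*\kappa\mu_j)\to2\gamma\nu\,(x+\lambda_j).
\]
All these limits are uniform in $\theta$ and locally uniform in $y,t,\gamma$. The
factors $e^{2M}$, $e^{-MX^2}$ and $e^{M(X^2-2)}$ cancel, and (\ref{exact})
becomes
\[
\cP(t;z)\sim\frac{M^2\nu^2}{\pi N}\,\frac{(4cy^2)^\beta}{t^2(1+t)}
\int_0^{2\pi}\frac{d\theta}{2\pi}\,e^{-\beta y(g+x_\theta)}\,\Pi_\beta(x_\theta).
\]
As $M^2\nu^2/(\pi N)=\pi\rho^2N\beta^2/4$, this proves (\ref{limit}) with
(\ref{unified}). Gaussian coupling vectors are handled by averaging over
$|\bw|^2$ (SM, part F).

\medskip
To summarize, the substitution (\ref{sub}) confines the left and right
eigenvectors of a resonance to the same two coordinates, so that their overlap
becomes an integration variable. For GUE and GOE with one channel this gives the
exact density (\ref{exact}), whose bulk limit is the distribution found in
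\cite{FO}. It also explains the form of that distribution. The Bessel function is
an average over a hyperbolic circle, and the operators $\mathbb{L}_\beta$ encode
the Jacobian $|\det(z-\bH_N)|^{2\beta}$.

\newpage
\section{SUPPLEMENTARY MATERIALS}

\subsection{A. Derivation of the counting formula, Eq.~(\ref{KR})}

By invariance we may take $\bw=\sqrt\gamma\,\bfe$. Let $f(z,t)$ be continuous
with compact support in $\{Y>0,\ 0<t<\infty\}$. For $\omega=u+iv$ with $v>0$ put
\[
S(\gamma,\omega)=\Big\langle\sum_{z:\,G(z)=\omega}f(z,T(z))\Big\rangle .
\]
The function $f(z,T(z))$ does not depend on $\gamma$. It is continuous in $z$,
and it vanishes near the real axis and near the zeros of $G'$, where $T=\infty$.
The sum may therefore be taken over all $N$ roots, with multiplicity, of the
monic polynomial $(1-G(z)/\omega)\det(z-\bH_N)$. These roots depend continuously
on $(\gamma,\omega)$, so $S$ is continuous by bounded convergence.

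For a test function $\varphi(\gamma,\omega)$, the change of variables
$\omega=G(z)$ gives
\[
\int\varphi\,S\;d\gamma\,d^2\omega
=\int\big\langle\varphi(\gamma,G(z))\,|G'(z)|^2f(z,T(z))\big\rangle\,d\gamma\,d^2z .
\]
By (\ref{Gprime}) and the definition of $W$, it follows that
\[
S(\gamma,\omega)=\int f(z,t)\,\frac{v^2\,W_{z,\gamma}(u,v,t)}{Y^2(1+t)}\,d^2z\,dt
\]
for almost every $(\gamma,\omega)$. Both sides are continuous, so they agree
everywhere. Taking $\omega=i$ gives (\ref{KR}) for every $\gamma>0$.

\subsection{B. The Hermite kernel and averages of minors}

Let $P_j$ be the monic orthogonal polynomials for the weight
$\sqrt{N/2\pi}\,e^{-Nz^2/2}$ on the real line. Their squared norms are
$h_j=j!/N^j$, and they satisfy $P_j'=jP_{j-1}$ and $P_{j+1}=zP_j-P_j'/N$. Put
$k_j=P_j(z_1)P_j(z_2)/h_j$ and $K_m=\sum_{j<m}k_j$. The Christoffel--Darboux
formula can be written as
\begin{equation}\label{CD}
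(\partial_{z_2}-\partial_{z_1})\,k_m=N(z_1-z_2)K_m .
\end{equation}
From now on $z_j=X+\xi_j/N$, with $|X|<2$, and $\partial_j=\partial/\partial\xi_j$.
The point $z$ of (\ref{moment}) corresponds to $\xi_0=-iy/\nu$. For
$\mu=X/2+i\nu\lambda$ we have $\xi_0\mu+\xi_0^*\mu^*=2y\lambda$.

If $m-N$ and $n-N$ are fixed, the classical sine-kernel limit states that
\begin{equation}\label{sine}
\frac{h_nK_m(z_1,z_2)}{N\nu\,e^{N(X^2/2-1)}}\;\longrightarrow\;
\int_{-1}^1e^{\xi_1\mu+\xi_2\mu^*}d\lambda
\end{equation}
locally uniformly in $(\xi_1,\xi_2)\in\mathbb{C}^2$.

For completeness we recall why complex arguments are allowed. Let $\phi(\xi)$ be
a real multiple of $P_m(z)e^{-Nz^2/4}$ at $z=X+\xi/N$, normalized by
$\nu^2\phi(0)^2+\phi'(0)^2=1$. Hermite's equation gives
$\phi''=-(\nu^2+O(1/N))\phi$ on compact subsets of $\mathbb{C}$, so
$\phi=\nu^{-1}\sin(\nu\xi+\delta_N)+o(1)$ there, with $\delta_N$ real. By
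(\ref{CD}), $e^{-N(z_1^2+z_2^2)/4}K_m$ is a constant multiple of
\[
\frac{\phi(\xi_1)\phi'(\xi_2)-\phi'(\xi_1)\phi(\xi_2)}{\xi_1-\xi_2}
-\frac{\phi(\xi_1)\phi(\xi_2)}{2N}\;\longrightarrow\;
\frac{\sin\nu(\xi_1-\xi_2)}{\nu(\xi_1-\xi_2)} .
\]
The constant in (\ref{sine}) is fixed by $h_n\sim\sqrt{2\pi N}e^{-N}$ and by the
pointwise semicircle law $\sqrt{N/2\pi}\,e^{-NX^2/2}K_m(X,X)\sim N\rho$, a
standard consequence of the Plancherel--Rotach asymptotics \cite{Szego,Mehta}.
Here and below we use that locally uniform convergence of entire functions
survives differentiation, and also division by a factor $\xi_j-\xi_k$ that
divides them all.

Averages containing the minor $\tD_n$ reduce to derivatives of averages of $D_n$
alone or of $\tD_n$ alone, by the following conditional expectations:
\begin{align}
\langle\tD_n(z_1)\,|\,D_n\rangle&=\frac Nn\,\partial_1D_n(z_1),\label{ra}\\
\langle\tD_n(z_1)\tD_n(z_2)\,|\,D_n\rangle&=\frac{N^2}{n(n+1)}
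\Big(\partial_1\partial_2-\frac{\partial_1-\partial_2}{\xi_1-\xi_2}\Big)
D_n(z_1)D_n(z_2)\qquad(\beta=2),\label{rb}\\
\langle D_n(z_1)\,|\,\tD_n\rangle&=(z_1-\partial_1)\tD_n(z_1).\label{rc}
\end{align}
The conditioning is on the whole polynomial. To see the first two, write
$\tD_n(z)=D_n(z)\sum_kq_k/(z-E_k)$, where $E_k$ are the eigenvalues of $\bH_n$.
The $q_k$ are the squared moduli of the components of an independent uniform unit
vector. Thus $\langle q_k\rangle=1/n$, and
$\langle q_kq_l\rangle=(1+\delta_{kl})/(n(n+1))$ for $\beta=2$. For the third,
expand $D_n$ in its first row and column, whose entries are independent and
centred, with variance $1/N$ off the diagonal. Finally, $\tD_n$ has the same law
as $D_{n-1}$.

\subsection{C. The fourth moment for GUE matrices, Eq.~(\ref{moment})}

We use the standard formula for a product of characteristic polynomials
\cite{BH1,SF},
\[
\Big\langle\prod_{j=1}^4D_n(z_j)\Big\rangle
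=h_nh_{n+1}\,\frac{\det\big(K_{n+2}(z_j,z_{k+2})\big)_{j,k=1,2}}
{(z_1-z_2)(z_3-z_4)} .
\]
To verify it, note that $(z_2-z_1)D_n(z_1)D_n(z_2)$ times the Vandermonde
determinant of the $E_k$ is the determinant of $P_0,\dots,P_{n+1}$ evaluated at
$E_1,\dots,E_n,z_1,z_2$. Expand it along the last two rows, do the same for
$z_3,z_4$, and use orthogonality and the Cauchy--Binet formula.

By (\ref{sine}), for $n=N-2$ and for $n=N-3$ this average divided by $C_N$ tends
to
\begin{equation}\label{four}
\frac1{2\nu^2}\int_{-1}^1\!\int_{-1}^1
\chi_\mu(\xi_1,\xi_2)\,\chi_{\mu^*}(\xi_3,\xi_4)\,d\lambda_1d\lambda_2,\qquad
\chi_\mu=\frac{e^{\xi_1\mu_1+\xi_2\mu_2}-e^{\xi_1\mu_2+\xi_2\mu_1}}{\xi_1-\xi_2}.
\end{equation}
We evaluate it at $\xi_1=\xi_2=\xi_0$, $\xi_3=\xi_4=\xi_0^*$. On the diagonal
$\chi_\mu(\xi,\xi)=(\mu_1-\mu_2)e^{2\xi\mu_0}$ with $\mu_0=(\mu_1+\mu_2)/2$, so
(\ref{four}) equals $[1]_2$. Since $\chi_\mu$ is symmetric, at this point
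$\partial_1$ multiplies the integrand by $\mu_0$, and $\partial_3$ multiplies it
by $\mu_0^*$. The operator in (\ref{rb}) equals
$(\xi_1-\xi_2)^{-1}\partial_1\partial_2(\xi_1-\xi_2)$, so it multiplies
$\chi_\mu$ by $\mu_1\mu_2$. Write $D=D_{N-2}(z)$ and $\tD=\tD_{N-2}(z)$. After
division by $C_N$ we obtain
\begin{align*}
\langle|D|^4\rangle,\ \langle|\tD|^4\rangle&\to[1]_2,\\
\langle|D|^2D^*\tD\rangle&\to[\mu_0]_2&&\text{by (\ref{ra}) in }\xi_1,\\
\langle|\tD|^2D^*\tD\rangle&\to[X-\mu_0^*]_2=[\mu_0]_2
&&\text{by (\ref{rc}) in }\xi_3,\\
\langle(D^*\tD)^2\rangle&\to[\mu_1\mu_2]_2&&\text{by (\ref{rb}) in }\xi_1,\xi_2,\\
\langle|D\tD|^2\rangle&\to\Big[|\mu_0|^2+\frac{\nu^2(\lambda_1+\lambda_2)}{2y}\Big]_2
&&\text{by (\ref{rb}) in }\xi_1,\xi_3 .
\end{align*}
The integral of $\sum_j\partial_{\lambda_j}\big((1-\lambda_j^2)
(\lambda_1-\lambda_2)^2e^{2y(\lambda_1+\lambda_2)}\big)$ over the square
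vanishes, which says that
$4[\lambda_1+\lambda_2]_2=2y[2-\lambda_1^2-\lambda_2^2]_2$. As
$\nu^2(1-\lambda_j^2)=1-|\mu_j|^2$, the last limit equals
$\frac12[1+\re(\mu_1\mu_2^*)]_2$.

Now put $\zeta=\alpha^*\kappa$ and expand
\begin{align*}
|\alpha D-\kappa\tD|^4={}&|\alpha D|^4+|\kappa\tD|^4+4|\zeta|^2|D\tD|^2
+2\re\big((\zeta D^*\tD)^2\big)\\
&-4\big(|\alpha D|^2+|\kappa\tD|^2\big)\re(\zeta D^*\tD).
\end{align*}
Term by term, its average divided by $C_N$ tends to the bracket $[\,\cdot\,]_2$ of
\[
|\alpha|^4+|\kappa|^4+2|\zeta|^2\big(1+\re(\mu_1\mu_2^*)\big)
+2\re(\zeta^2\mu_1\mu_2)-4(|\alpha|^2+|\kappa|^2)\re(\zeta\mu_0).
\]
This expression equals
$\prod_{j=1}^2\big(|\alpha|^2+|\kappa|^2-2\re(\zeta\mu_j)\big)$, which proves
(\ref{moment}) for $\beta=2$.

\subsection{D. The second moment for GOE matrices, Eq.~(\ref{moment})}

The function $f_n=\langle D_n(z_1)D_n(z_2)\rangle/h_n$ is known
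\cite{BH2,Kosters}. We rederive it by a recursion, in the spirit of
\cite{Kosters}. One Householder step gives $D_{n+1}=(z-a)D_n-b^2\tD_n$, where
$a$, $b$ and $\bH_n$ are independent, $\langle a\rangle=0$,
$\langle a^2\rangle=2/N$, $\langle b^2\rangle=n/N$ and
$\langle b^4\rangle=n(n+2)/N^2$. Together with (\ref{ra}) this yields
\[
(n+1)f_{n+1}=(\mathcal{A}+2)f_n+(n+2)f_{n-1},\qquad
\mathcal{A}=Nz_1z_2-z_1\partial_{z_2}-z_2\partial_{z_1},
\]
with $f_0=1$ and $f_{-1}=0$. The Hermite relations give
$\mathcal{A}k_j=(j+1)k_{j+1}-jk_{j-1}$. By induction
$f_n=\sum_{j\le n}(n+1-j)k_j$, because with $m=n+1-j\ge0$ the coefficient of
$k_j$ on the right is $j(m+1)+2m+m(m-1)=(n+1)(m+1)$. Hence, by (\ref{CD}),
\[
f_n=\sum_{m=1}^{n+1}K_m=N\,\frac{(\partial_2-\partial_1)K_{n+2}}{\xi_1-\xi_2}.
\]
For $n=N-2$ and $n=N-3$, Eq.~(\ref{sine}) and an integration by parts now give
\[
\frac{\langle D_n(z_1)D_n(z_2)\rangle}{C_N}\to
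\int_{-1}^1\frac{-2i\lambda}{\nu(\xi_1-\xi_2)}\,e^{\xi_1\mu+\xi_2\mu^*}d\lambda
=\int_{-1}^1(1-\lambda^2)\,e^{\xi_1\mu+\xi_2\mu^*}d\lambda .
\]
Take $\xi_1=\xi_0$ and $\xi_2=\xi_0^*$. After division by $C_N$, both
$\langle|D|^2\rangle$ and $\langle|\tD|^2\rangle$ tend to $[1]_1$, and
$\langle D^*\tD\rangle$ tends to $[\mu_1]_1$ by (\ref{ra}). This is
(\ref{moment}) for $\beta=1$.

\subsection{E. Comparison of Eq.~(\ref{unified}) with Eqs.~(\ref{P2}) and (\ref{P1})}

The integral representation of $I_0$ gives
\[
\int_0^{2\pi}\frac{d\theta}{2\pi}\,e^{-\beta yx_\theta}
=e^{-\beta gy(1+2/t)}I_0\Big(\frac{2\beta y}{t}\sqrt{(g^2-1)(1+t)}\Big).
\]
Since $c^2=(1+t)/t$, it suffices to show that for every constant $x$
\begin{equation}\label{ops}
e^{2xy}\,\mathbb{L}_2e^{-2xy}=y^4\,\Pi_2(x),\qquad
e^{xy}\,\mathbb{L}_1e^{-xy}=2y^2\,\Pi_1(x).
\end{equation}
Put $\eta=2y$ and $f(\eta)=\sinh\eta/\eta$. Then
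$\int_{-1}^1\lambda^ke^{\eta\lambda}d\lambda=2f^{(k)}$, $\eta f'=\cosh\eta-f$ and
$f''=f-2f'/\eta$. For $\beta=2$ these relations give
\begin{gather*}
[1]_2=4(ff''-f'^2)=\frac{4(f^2-1)}{\eta^2},\qquad
[\lambda_1+\lambda_2]_2=\frac{d}{d\eta}[1]_2,\\
[\lambda_1\lambda_2]_2=4(f'f'''-f''^2)=\frac{8f'^2}{\eta^2}-[1]_2 .
\end{gather*}
Using $\cosh^2\eta=1+\eta^2f^2$ we find
\[
y^4\Pi_2(x)=y^2(f^2-1)\,x^2+y(1+f\cosh\eta-2f^2)\,x
+\big(y^2+\tfrac12\big)(1+f^2)-f\cosh\eta .
\]
This is the expansion in powers of $x$ of
\[
e^{2xy}\mathbb{L}_2e^{-2xy}=(1+f^2)y^2+(1-f\cosh\eta)(1-xy)
+(f^2-1)\big(\tfrac12-2xy+x^2y^2\big).
\]
For $\beta=1$ we have $[1]_1=2(f-f'')=4f'/\eta$, and so
\[
2y^2\Pi_1(x)=\frac{\eta^2}{2}\Big(x+\frac{d}{d\eta}\Big)\frac{4f'}{\eta}
=2\sinh\eta-(\cosh\eta-f)\Big(\frac3y-2x\Big)=e^{xy}\mathbb{L}_1e^{-xy}.
\]
This proves (\ref{ops}).

\subsection{F. Gaussian coupling amplitudes}

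For Gaussian $\bw$ we have $|\bw|^2=\gamma\tau$, where $\tau$ has the Gamma law
with shape and rate $M$. The density (\ref{def}) is then the average over $\tau$
of (\ref{exact}) with $\gamma\tau$ in place of $\gamma$.

Let $Y=y/(\nu N)$ and keep $(y,t)$ in a compact subset of $(0,\infty)^2$. In
(\ref{exact}) we have $0<\gamma_*\le\gamma$ and
$V\ge X^2+X(a_1+a_2)=X^2-O(1/N)$. By (\ref{moment}) the average there is
$O\big(C_N(1+\gamma)^{2\beta}\big)$. Hence
$\cP/N=O\big((\gamma+1/\gamma)^\beta\big)$, uniformly in $N$ and in $\gamma>0$.
Now $\tau\to1$ in probability and $\langle\tau^{\pm2\beta}\rangle\to1$, so this
bound is uniformly integrable after $\gamma$ is replaced by $\gamma\tau$. The
convergence in (\ref{limit}) is locally uniform in $\gamma$ and the limit is
continuous. Averaging over $\tau$ therefore gives the same limit, which completes
the proof of the Theorem.

\end{document}
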